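# Learning in Non-convex Games with an Inexact Optimization Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Gonen and Hazan proved that, given an exact offline optimization oracle, non-convex Lipschitz losses in $d$ dimensions can be learned online to average regret $\epsilon$ with oracle complexity $\mathrm{poly}(d,1/\epsilon)$. Later analyses allow the oracle an error of order $\epsilon^3/\mathrm{poly}(d)$ on the average loss. We show that the conclusion holds with an error of order $\epsilon/d$, and fails for every larger order. For error $\alpha\le\epsilon$, the optimal oracle complexity is $(d/\epsilon)^{\Theta(\alpha d/\epsilon)}$ up to polynomial factors. Our algorithm uses a non-linear perturbation. We show that this is necessary, since linear perturbations require error $O(\epsilon^3)$. The upper bound also applies to computing equilibria of non-convex zero-sum games.

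## 1 Introduction

A statistical learner can solve its problem with one call to an offline optimizer. Whether the same optimizer suffices against an adversary is a basic question in online learning and in the computation of equilibria. Hazan and Koren [9] gave a negative answer when the optimizer sees only past losses. Agarwal, Gonen and Hazan [1] gave a positive answer for Lipschitz losses when the learner may perturb the objective.

Non-convex problems are rarely solved exactly, and the cost of solving them can grow steeply with the accuracy. A comparison of the two models should therefore account for how accurate the optimizer must be. In the statistical model, an error $\alpha$ on the average loss adds $\alpha$ to the excess risk, so $\alpha$ may be of order $\epsilon$. Existing online reductions need $\alpha$ to be cubically small in $\epsilon$.

We determine the accuracy that online learning requires. It is linear in $\epsilon$, as in the statistical model, but it is finer by a factor of the dimension.

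### 1.1 Setting and Main Result

#### 1.1.1 Basic definitions and assumptions

We use the setting of [1]. The decision set $\mathcal W\subseteq\mathbb R^d$ is compact, possibly non-convex, and has $\ell_\infty$-diameter at most $D$. The class $\mathcal L$ consists of all functions on $\mathcal W$ that are $G$-Lipschitz in the $\ell_1$-norm.

In round $t\le T$ the learner predicts $w_t\in\mathcal W$. Simultaneously, an adversary who knows the earlier predictions chooses $\ell_t\in\mathcal L$. Writing $L_t=\sum_{i\le t}\ell_i$, the average regret is
$$\frac1T\Big(\sum_{t=1}^T\ell_t(w_t)-\min_{w\in\mathcal W}L_T(w)\Big).$$

#### 1.1.2 The offline oracle model

The learner knows $\mathcal W$. In round $t$ it accesses the past losses through two oracles. Both take weights $c_1,\dots,c_{t-1}\ge0$ whose sum is at most $1$.

1. The **value oracle** also takes a point $w$, and returns $\sum_ic_i\ell_i(w)$.
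2. An **$\alpha$-accurate offline oracle**, where $\alpha>0$, also takes a perturbation $g:\mathcal W\to\mathbb R$. It may return any $\hat w\in\mathcal W$ with
$$f(\hat w)\le\min_{w\in\mathcal W}f(w)+\alpha,\qquad f=\sum_{i<t}c_i\ell_i+g.$$

As in [1], the *oracle complexity* is the number of rounds plus the number of calls to the two oracles. We measure it in expectation. Guarantees must hold for every $\alpha$-accurate oracle. The weights are normalized because otherwise the learner could shrink the error by repeating each loss.

Our algorithm uses only $c_i=1/T$ and $g\in\mathcal L$. These are legal queries in the model of [1], whose oracle accepts any finite sequence from $\mathcal L$: submit the past losses and $T$ copies of $g$. If that oracle errs by at most $\alpha/2$ on the mean of the submitted functions, it is $\alpha$-accurate on our queries. Charging a separate value call for each loss would multiply our upper bounds by $T$.

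#### 1.1.3 Main result

**Theorem 1.** *Let $k\ge0$ be an integer, let $\gamma>0$, and put $q=\lceil dGD/\gamma\rceil$. Given an $\alpha$-accurate oracle, Algorithm 1 has expected average regret at most $k\alpha+2\gamma$ after $T=36dq^2$ rounds. Its oracle complexity is*
$$O\big(T\cdot q^{d/(k+1)}\big).$$

The exponent $d/(k+1)$ is matched by a lower bound.

**Theorem 2.** *Let $\mathcal W=[0,D]^d$, let $k\ge0$ be an integer, and let $a=(k+1)\alpha$ and $\theta\in(0,1]$. Suppose that a learner with horizon $T$ and oracle complexity $Q$ has expected average regret at most $(1-\theta)a$. Then*
$$QT\ge\frac{\theta^2}{6}\Big(\frac{dGD}{11a}\Big)^{d/(k+1)}.$$
*This holds even if the adversary is oblivious and the learner may use arbitrary continuous perturbations.*

**Corollary 1.** *Let $1\le G,D\le\mathrm{poly}(d)$ and $0<\alpha\le\epsilon\le1$. The following hold for expected average regret $\epsilon$.*

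*(a) Oracle complexity $O(d\,q^{2+2\alpha d/\epsilon})$ suffices, where $q=\lceil4dGD/\epsilon\rceil$. This is $\mathrm{poly}(d,1/\epsilon)$ whenever $\alpha=O(\epsilon/d)$. It is $O(d^3G^2D^2/\epsilon^2)$ when $\alpha\le\epsilon/(d\log q)$.*

*(b) On the cube, if $dGD\ge33\epsilon$, oracle complexity $\frac15\big(\frac{dGD}{33\epsilon}\big)^{\alpha d/(6\epsilon)}$ is necessary. This is superpolynomial whenever $\alpha d/\epsilon\to\infty$.*

*(c) Fix $\alpha$ and $\epsilon$ with $\epsilon/\alpha$ not an integer, and let $d\to\infty$. Among learners with $\mathrm{poly}(d)$ rounds, the optimal oracle complexity on the cube is $(dGD)^{(1+o(1))\,d/\lceil\epsilon/\alpha\rceil}$.*

The best previous guarantee we know of is due to Suggala and Netrapalli [14]. It has oracle complexity $O(d^3G^2D^2/\epsilon^2)$ and needs $\alpha=O(\epsilon^3/(d^3G^2D^2))$. Part (a) attains the same complexity with an error that is larger by a factor of order $d^2G^2D^2/(\epsilon^2\log q)$.

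The algorithms of [1, 14] use only linear perturbations. No algorithm of that kind can avoid the cubic dependence.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\mathcal W$ be the Euclidean unit ball, and let $G=1$, $2^{-d/2}\le\epsilon\le1/C$ and $\alpha\ge C\epsilon^3$. Every learner that uses only linear perturbations and has expected average regret at most $\epsilon$ has oracle complexity at least $2^{(d-5)/2}$.*

Oracle complexity does not charge for writing down a query, and the perturbations in Algorithm 1 have exponentially long descriptions. Section 3.4 gives a polynomial-time version on the cube, whose perturbations have Lipschitz constant $O(dG)$.

### 1.2 Related Work

**Follow-the-perturbed-leader.** Agarwal, Gonen and Hazan [1] extended the FTPL analysis of Kalai and Vempala [11] to non-convex losses, obtaining regret $\mathrm{poly}(d)\,T^{2/3}$. The closest work to ours is [14], which improved this to $O(GD\sqrt{d^3T})$ and allowed approximate oracles. There the error on the *cumulative* loss is paid in every round, which in our normalization adds $O(\alpha T)$ to the average regret. The recent curvature-adaptive bound of Charikar, Pabbaraju and Tewari [5] has the same term. Non-linear perturbations appear in [2, 3, 6, 15], among others.

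**Approximation oracles.** For linear losses, Kakade, Kalai and Ligett [10] turn an offline approximation algorithm into an online algorithm with the same approximation ratio; see also [8]. Theorem 2 and the remark after its proof rule out such an oracle reduction for non-convex Lipschitz losses.

**The experts setting.** The lower bound of [9] uses experts that stop being good once the oracle reveals them, and we borrow this device. Block et al. [2] adapt that bound to smoothed learning, including approximate oracles. Those bounds restrict the objectives that may be submitted. Theorem 2 allows any perturbation, so its hardness comes from the oracle's error.

**Isolation and hashing.** Using random weights to isolate an optimum goes back to [13], and using nested random subsets to [16]. Ermon et al. [7] combine such subsets with an optimization oracle to estimate partition functions. Listing good solutions by repeated optimization is classical [12]. Our algorithm draws on all of these ideas.

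### 1.3 Overview and Techniques

#### 1.3.1 Why playing the oracle's answer does not work

The analysis of FTPL shows that the perturbed leader moves little when one loss is added. An inexact oracle may return any point whose perturbed cumulative loss is within $\alpha T$ of the minimum. In our regime this slack can exceed the contribution of many rounds. The oracle can use it to choose, among the nearly optimal points, one that does badly in the next round.

#### 1.3.2 Recovering the exact leader

We add a second, discrete noise on a net of $\mathcal W$. Each point receives a random level in $\{0,\dots,k\}$, and each level is worth exactly the oracle's slack. A nearly optimal point would therefore be the leader if its level were one higher. The levels have geometric tails and there is only one leader, so few points are nearly optimal. We call the offline oracle repeatedly, penalizing its earlier answers, until it must return the exact leader. The value oracle tells us which answer that is. The levels add $k\alpha$ to the average regret.

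The lower bound also uses levels. A point of level $j$ has advantage $j\alpha$. It is concealed by a much larger population at level $j-1$ whose advantage is about to end. The cube has room for about $d$ levels when successive populations differ by a polynomial factor.

## 2 Preliminaries

### 2.1 Online learning via stability

**Lemma 1** (be-the-leader [11])**.** *Let $V$ be finite, let $X:V\to\mathbb R$, and let $v_t$ minimize $L_{t-1}-X$ over $V$. For every $u\in V$,*
$$\sum_{t=1}^T\ell_t(v_{t+1})-L_T(u)\le X(v_1)-X(u).$$

### 2.2 The exponential perturbation

Let $\mathrm{Exp}(\eta)$ denote the exponential distribution with mean $1/\eta$. The following estimate is due to [14], up to the constant. The appendix contains a short version of their proof.

**Lemma 2.** *Let $V\subseteq\mathcal W$ be finite, let $f:V\to\mathbb R$ be arbitrary, and let $\ell\in\mathcal L$ and $\sigma\sim\mathrm{Exp}(\eta)^d$. Let $v$ and $v'$ minimize $f(u)-\sigma^\top u$ and $f(u)+\ell(u)-\sigma^\top u$ over $u\in V$, respectively. Then $\mathbb E\|v-v'\|_1\le8\eta d^2GD$.*

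## 3 Non-convex FTPL with an Inexact Oracle

Enclose $\mathcal W$ in a cube of side $D$ and divide that cube into $q^d$ equal subcubes. Form $V$ by choosing one point of $\mathcal W$ from each subcube that meets $\mathcal W$. Each subcube has $\ell_1$-diameter $dD/q$, so
$$|V|\le q^d,\qquad\min_VL_T\le\min_{\mathcal W}L_T+\gamma T.\tag{1}$$

---

**Algorithm 1: FTPL with random levels**

Parameters: $T=36dq^2$, $\ \eta=1/(18Gdq)$, $\ n=q^{d/(k+1)}$, $\ \Delta=\alpha T$.

For $t=1,\dots,T$:

1. Draw $\sigma\sim\mathrm{Exp}(\eta)^d$. Independently for each $v\in V$, draw $K_v\in\{0,\dots,k\}$ with $\Pr(K_v\ge j)=n^{-j}$ for $0\le j\le k$. Define
$$X(v)=\sigma^\top v+\Delta K_v,\qquad F(v)=L_{t-1}(v)-X(v).$$
2. Set $P=\emptyset$ and repeat:
   - Call the offline oracle with weights $1/T$ and perturbation
   $$g(w)=\min_{v\in V}\Big\{G\|w-v\|_1+\frac{\Delta\mathbf 1[v\in P]-X(v)}{T}\Big\}.$$
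   - Let $v$ attain this minimum at the returned point $\hat w$. Compute $F(v)$ with one value call.
   - If $v\in P$, or if $F(v)>F(u)+\Delta$ for some $u\in P$, leave the loop. Otherwise add $v$ to $P$.
3. Predict $w_t\in\arg\min_{v\in P}F(v)$.

---

Each $g$ is a minimum of $G$-Lipschitz functions, so $g\in\mathcal L$. Since $\sigma$ has a density, $F$ almost surely has a unique minimizer over $V$, which we denote by $v^\star$.

### 3.1 Reduction to oblivious setting

We show below that $w_t=v^\star$, however the oracle answers. The conditional law of $w_t$ therefore depends only on $\ell_1,\dots,\ell_{t-1}$. It follows that a regret bound for every fixed loss sequence also holds against adaptive adversaries [4, Lemma 4.1]. For a fixed sequence, the expected loss is unchanged if all rounds use the same $X$.

### 3.2 Main Lemma

**Lemma 3.** *In each round of Algorithm 1, $w_t=v^\star$ almost surely, and the expected number of offline calls is at most $2n+1$.*

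**Proof (of Theorem 1).** Fix the losses and a single draw of $X$. Let $v_t$ minimize $L_{t-1}-X$ over $V$. For all $u\in V$ we have $X(v_1)-X(u)\le k\Delta+D\|\sigma\|_1$, and the right side has mean $k\alpha T+dD/\eta$. Conditioning on the levels and applying Lemma 2 gives
$$\mathbb E[\ell_t(v_t)-\ell_t(v_{t+1})]\le8\eta d^2G^2D.$$
By Lemmas 1 and 3 and by (1), the expected average regret is at most
$$k\alpha+\frac{dD}{\eta T}+8\eta d^2G^2D+\gamma
=k\alpha+\Big(\frac12+\frac49\Big)\frac{dGD}{q}+\gamma\le k\alpha+2\gamma.$$
Each offline call is followed by one value call. The oracle complexity is thus at most $T(1+2(2n+1))\le7nT$. ∎

### 3.3 Proof of Lemma 3

Define the set of nearly optimal points,
$$A=\{v\in V:F(v)\le F(v^\star)+\Delta\}.$$
Lemma 3 follows from the next two lemmas.

**Lemma 4.** *The loop ends after at most $|A|+1$ offline calls, and $v^\star$ enters $P$ during the first $|A|$ calls.*

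**Proof.** Write $F_P(u)=F(u)+\Delta\mathbf 1[u\in P]$, and let $f=L_{t-1}/T+g$ be the submitted objective. The definition of $g$ gives $f(u)\le F_P(u)/T$ for every $u\in V$. Since $L_{t-1}/T$ is $G$-Lipschitz, the point $v$ chosen by the algorithm satisfies $F_P(v)/T\le f(\hat w)$. Hence
$$F_P(v)\le\min_VF_P+\Delta.\tag{2}$$

Suppose that $v^\star\notin P$. Then (2) reads $F_P(v)\le F(v^\star)+\Delta$, so $v\in A$. Also $v\notin P$, because otherwise $F(v)\le F(v^\star)$ and so $v=v^\star$. Neither exit condition holds, and the call adds a new element of $A$ to $P$.

Once $v^\star\in P$, the exit test admits only new elements of $A$. Thus every call except the last adds a new element of $A$, and the loop cannot end before $v^\star\in P$. ∎

**Lemma 5.** $\mathbb E|A|\le2n$.

**Proof.** Fix $v\in V$, and condition on $\sigma$ and on all levels except $K_v$. Let $j$ be the least nonnegative integer, possibly larger than $k$, such that setting $K_v=j$ would make $v$ a minimizer of $F$. Then $v$ is a minimizer exactly when $K_v\ge j$, and $v\in A$ exactly when $K_v\ge j-1$.

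If $j\le k$, then $\Pr(K_v\ge j-1)\le n\Pr(K_v\ge j)$. If $j>k$, then $\Pr(K_v\ge j-1)\le n^{-k}$. Removing the conditioning,
$$\Pr(v\in A)\le n\Pr(v=v^\star)+n^{-k}.$$
Sum over $v$ and use $|V|\le n^{k+1}$. ∎

### 3.4 Queries of polynomial size

**Proposition 1.** *Let $\mathcal W=[0,D]^d$ and $\gamma\le dGD$. A variant of Algorithm 1 has expected average regret at most $k\alpha+3\gamma$ and uses $\mathrm{poly}(d,q,k,n)$ arithmetic operations and oracle calls. Its perturbations can be evaluated within the same bound, and they are $dG(3+4(k+1)\alpha/\gamma)$-Lipschitz.*

The proof, which is in the appendix, replaces the independent levels by a hash function. For $\alpha=\Theta(\epsilon/d)$, take $\gamma=\epsilon/6$ and $k=\lfloor\epsilon/(2\alpha)\rfloor$. This gives a polynomial-time reduction with $O(dG)$-Lipschitz perturbations. If the oracle accepts only perturbations in $\mathcal L$, scale each query down by $O(d)$. The reduction then runs in polynomial time for $\alpha=O(\epsilon/d^2)$.

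## 4 A Matching Lower Bound

**Proof (of Theorem 2).** We construct a random loss sequence, fixed before the game starts, together with an oracle.

*The losses.* Take a maximal set of *sites* in the cube with pairwise $\ell_1$-distances greater than $2a/G$. The $\ell_1$-balls of radius $2a/G$ around the sites cover the cube. Each has volume $(4a/G)^d/d!\le(4ea/(dG))^d$, so the number $N$ of sites satisfies
$$N\ge\big(dGD/(11a)\big)^d.$$
The sets $B_x=\{w\in\mathcal W:\|w-x\|_1\le a/G\}$ around distinct sites are disjoint.

Put $b=(\theta N/2)^{1/(k+1)}$. Since $b\ge(\theta/2)N^{1/(k+1)}$, it suffices to prove $QT\ge\theta b/3$. This is trivial if $b<3$, so assume $b\ge3$.

Give each site $x$ an independent *type*, consisting of a level $J_x$ and an expiry time $\tau_x$. For $1\le j\le k+1$ let $\Pr(J_x=j)=b^{-j}$, and otherwise let $J_x=0$. At levels $1,\dots,k$ the expiry time is uniform on $\{1,\dots,T\}$. It is $\infty$ at level $k+1$ and $0$ at level $0$. For every $j\ge0$,
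$$\Pr(J_x>j)\le\tfrac32\,b^{-j-1}.\tag{3}$$
Define
$$\ell_t(w)=-\sum_{x:\ \tau_x>t}\big(J_x\alpha-G\|w-x\|_1\big)_+.$$
At most one term is nonzero at any point. Hence $\ell_t$ is a minimum of $G$-Lipschitz functions and takes values in $[-a,0]$. Its restriction to $B_x$ depends only on the type of $x$.

*The oracle.* Given a query in round $t$, form a list of candidates. Each candidate has a point and a *nominal value*.

- The default candidate is a minimizer of $g$, with nominal value $\min g$.
- There is a candidate $(x,j,\tau)$ for every site $x$, every $1\le j\le k$ and every $1\le\tau\le t$. Consider the objective that would result on $B_x$ if $x$ had type $(j,\tau)$. The candidate's point is a minimizer of that objective over $B_x$, and its nominal value is the minimum.

Sort the list by increasing nominal value, resolving all ties by a fixed rule. The list depends only on $t$ and the query. Call $(x,j,\tau)$ *genuine* if $x$ has type $(j,\tau)$, and always call the default genuine. The oracle returns the point of the first genuine candidate if that answer is $\alpha$-accurate. Otherwise it returns an exact minimizer. This is an $\alpha$-accurate oracle.

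*Revealing the types.* For the analysis we reveal the types through the following tests, stopping at the first *alarm*. Initially every site is *unknown*.

1. When a prediction or a value call lies in $B_x$ for an unknown $x$, test whether $J_x=0$. If so, $x$ becomes known. Otherwise raise an alarm.
2. At an offline call, scan the list in order up to the first genuine candidate. A candidate $(x,j,\tau)$ with $x$ unknown is tested as follows. If it is genuine, the result is a *hit* and $x$ becomes known. If $J_x>j$, raise an alarm. Otherwise the result is a *miss*.

Every site that is known in round $t$ has $\tau_x\le t$.

*Step 1: if a scan ends without an alarm, the first genuine candidate is $\alpha$-accurate.* Let $\nu$ be its nominal value, so that $\nu\le\min g$. The true objective $f$ is at most $\nu$ at its point. For the default candidate this holds because the losses are nonpositive, and for the others there is equality. We check that $f\ge\nu-\alpha$ everywhere.

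- Outside the sets $B_x$, and on $B_x$ when $J_x\le1$, we have $f\ge g-\alpha\ge\nu-\alpha$.
- If $J_x\ge2$ and $\tau_x\le t$, then $(x,J_x,\tau_x)$ is a genuine candidate. Hence $f\ge\nu$ on $B_x$.
- If $J_x\ge2$ and $\tau_x>t$, then $x$ is unknown. The scan did not reach $(x,J_x-1,t)$, since that would have raised an alarm. So this candidate has nominal value at least $\nu$. Giving $x$ the type $(J_x-1,t)$ changes each of $\ell_1,\dots,\ell_{t-1}$ by at most $\alpha$. Since $\sum_ic_i\le1$, we get $f\ge\nu-\alpha$ on $B_x$.

Consequently, until an alarm occurs, everything the learner sees is determined by its own randomness and the test results. Every prediction made without an alarm has loss $0$.

*Step 2: alarms are unlikely.* Condition on the learner's randomness and on the results so far, with no alarm among them. These determine the next test. Each result concerns a single site, and the types are independent. The type of an unknown site therefore has its original distribution, restricted to the types not excluded by misses at that site.

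A miss never excludes level $0$. By (3), a test of the first kind raises an alarm with probability at most $3/(2b)$.

Now consider a test of $(x,j,\tau)$. If the type $(j,\tau)$ has already been excluded at $x$, this happened through a miss at some level $j'\le j$. That miss also excluded all levels above $j$, so an alarm is impossible. Otherwise, by (3), the conditional probabilities satisfy
$$\frac{\Pr(\text{alarm})}{\Pr(\text{hit})}\le\frac{\frac32b^{-j-1}}{b^{-j}/T}=\frac{3T}{2b}.$$
Each prediction or value call causes at most one test, and each offline call causes at most one hit. Summing over all tests, the probability $p$ that an alarm ever occurs satisfies
$$p\le\frac{3TQ}{2b}.\tag{4}$$

*Step 3: the regret.* The learner's expected average loss is at least $-ap$. A site of level $k+1$ has loss $-a$ in every round. The probability that there is no such site is at most
$$\exp(-Nb^{-k-1})=e^{-2/\theta}\le\theta/2.$$
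The expected average regret is therefore at least $a(1-\theta/2-p)$. By assumption it is at most $a(1-\theta)$, so $p\ge\theta/2$. Together with (4), this gives $QT\ge\theta b/3$. ∎

**Remark (multiplicative error).** Fix $c>1$, and suppose that for $g\ge0$ the oracle guarantees $f(\hat w)\le c\min f$. Repeat the construction with $a=1$ and $b=N^{1/(k+2)}$. Replace the depth $J_x\alpha$ by $1-c^{-J_x}$, add $1$ to every loss, and add $\sum_ic_i$ to the default's nominal value. Lowering a level by one now multiplies each loss by at most $c$. Step 1 therefore holds with $\nu/c$ in place of $\nu-\alpha$, and Step 2 is unchanged.

Let $k$ be fixed, let $G,D\ge1$ and $Q=\mathrm{poly}(d)$, and let $d\to\infty$. The learner's expected average loss tends to $1$, while that of the best point tends to $c^{-k-1}$. Since $k$ is arbitrary, no learner of polynomial oracle complexity has a constant approximation ratio.

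## 5 Implications to Non-convex Games

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^d$ be compact sets of $\ell_\infty$-diameter at most $D$. Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ be $G$-Lipschitz in each argument. Two players run Algorithm 1 with independent noise, on the losses $\Phi(\cdot,y_t)$ and $-\Phi(x_t,\cdot)$ respectively. Each offline call is then a perturbed approximate best response.

**Theorem 4.** *With $\alpha$-accurate oracles and the oracle complexity of Theorem 1,*
$$\mathbb E\Big[\max_{y}\frac1T\sum_t\Phi(x_t,y)-\min_x\frac1T\sum_t\Phi(x,y_t)\Big]\le2k\alpha+4\gamma.$$

**Proof.** The expression in brackets is the sum of the two average regrets. Theorem 1 applies to both players because it allows adaptive adversaries. ∎

For $G,D\le\mathrm{poly}(d)$, polynomially many perturbed best responses of accuracy $O(\epsilon/d)$ therefore yield mixed strategies with expected duality gap $\epsilon$. This covers the formulation of GANs in [1]. Our lower bounds concern regret minimization, and we do not claim them for every method of finding an equilibrium.

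## 6 Discussion

The polynomial equivalence of online and statistical learning proved in [1] survives oracle errors up to order $\epsilon/d$. For errors between that order and $\epsilon/2$, statistical learning still takes one offline call, while the online cost grows exponentially in $\alpha d/\epsilon$.

Two questions remain open. First, if exponentially many rounds are allowed, Theorem 2 gives only half the exponent of Theorem 1, so a longer horizon might reduce the total cost. Second, we do not know a polynomial-time reduction at accuracy $\Theta(\epsilon/d)$ whose perturbations are $O(G)$-Lipschitz in the $\ell_1$-norm.

## A Omitted Proofs

**Proof (of Lemma 2).** Put $h(w)=f(w)-\sigma^\top w$, $\delta=\|v-v'\|_1$ and $s=2dG$. Since $\ell$ is $G$-Lipschitz, $v'$ minimizes $h$ up to an error $G\delta$, and $v$ minimizes $h+\ell$ up to an error $G\delta$.

Fix a coordinate $i$. Let $u$ and $u'$ be the two minimizers after $\sigma$ is replaced by $\sigma+se_i$. Comparing $u$ with $v$ and with $v'$ gives
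$$s(u_i-v_i)\ge h(u)-h(v)\ge0,\qquad s(u_i-v'_i)\ge h(u)-h(v')\ge-G\delta.$$
Symmetrically, $u'_i\ge v'_i$ and $u'_i\ge v_i-\delta/(2d)$. Hence
$$(u_i-v_i)+(u'_i-v'_i)\ge|v_i-v'_i|-\frac{\delta}{2d}.$$
The laws of $\sigma$ and $\sigma+se_i$ have total variation distance $1-e^{-\eta s}\le\eta s$. Each of the two terms on the left therefore has mean at most $\eta sD$. Summing over $i$ gives $\mathbb E\delta/2\le2d\eta sD=4\eta d^2GD$. ∎

**Proof (of Corollary 1).** For (a), apply Theorem 1 with $\gamma=\epsilon/4$ and $k=\lfloor\epsilon/(2\alpha)\rfloor$, so that $1/(k+1)\le2\alpha/\epsilon$.

For (b), apply Theorem 2 with $\theta=1/2$ and $k+1=\lceil2\epsilon/\alpha\rceil\le3\epsilon/\alpha$, and use $T\le Q$.

For (c), take $k=\lfloor\epsilon/\alpha\rfloor$ in both theorems, with the positive constants $\gamma=(\epsilon-k\alpha)/2$ and $\theta=1-\epsilon/((k+1)\alpha)$. ∎

**Proof (of Proposition 1).** Let $V$ consist of the centers of the subcubes, which have side $h=D/q$. Round $n$ up to a power of two. We change the levels and the perturbation, and we cap the length of the loop.

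*Levels.* Encode the points of $V$ as distinct bit strings. Apply a uniformly random affine map over $\mathbb F_2$ whose output has $k$ blocks of $\log_2n$ bits. Let $K_v$ be the number of leading all-zero blocks. The levels are pairwise independent, and $\Pr(K_v\ge j)=n^{-j}$.

Put $p=1/(2q(k+1))$. Condition on $\sigma$ and sort $V$ by increasing $L_{t-1}(v)-\sigma^\top v$. For $0\le j\le k$, let $U_j$ consist of the first $\min\{|V|,n^{j+1}/p\}$ points. In particular, $U_k=V$.

If $U_j\ne V$, Chebyshev's inequality shows that, with probability at least $1-p$, some $u\in U_j$ has $K_u\ge j+1$. In that case every $v\notin U_j$ of level $j$ has $F(v)>F(u)+\Delta$, since ties have probability zero. Thus, except with probability $kp$,
$$|A|\le\sum_{j=0}^k\big|\{v\in U_j:K_v\ge j\}\big|.$$
The right side has mean at most $(k+1)n/p$. For $m=(k+1)n/p^2$, Markov's inequality now gives
$$\Pr(|A|>m)\le(k+1)p=\frac1{2q}.$$
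We stop the loop after at most $m$ calls.

*Perturbation.* If $\|\sigma\|_1>dGT$, predict arbitrarily. Since $\mathbb E\|\sigma\|_1=dGT/(2q)$, this happens with probability at most $1/(2q)$. Otherwise the function $(L_{t-1}(w)-\sigma^\top w)/T$ is $2dG$-Lipschitz in $\ell_\infty$. Let $v(w)$ be the center of a subcube containing $w$, and set
$$Y_v=\alpha\big(K_v-\mathbf 1[v\in P]\big)\in[-\alpha,k\alpha],\qquad\Lambda=2dG+\frac{2(k+1)\alpha}{h},$$
$$\psi(w)=\min\Big\{\frac{\Lambda h}{2}-k\alpha,\ \ \Lambda\|w-v(w)\|_\infty-Y_{v(w)}\Big\}.$$
Submit $g(w)=\psi(w)-\sigma^\top w/T$, and take $v=v(\hat w)$.

On the boundary of every subcube, $\psi$ equals the constant $\Lambda h/2-k\alpha=dGh+\alpha$. Hence $\psi$ is $\Lambda$-Lipschitz in $\ell_\infty$, and so also in $\ell_1$. Since $1/h\le2dG/\gamma$, the perturbation $g$ has the stated Lipschitz constant. Moreover,
$$\psi(u)\le-Y_u\quad(u\in V),\qquad\psi(w)\ge2dG\|w-v(w)\|_\infty-Y_{v(w)}\quad(w\in\mathcal W).$$
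These give $f(u)\le F_P(u)/T$ on $V$ and $F_P(v)/T\le f(\hat w)$. So (2) and Lemma 4 continue to hold.

*Regret.* In each round the prediction equals $v^\star$ except with probability $1/q$. Each loss varies by at most $dGD\le q\gamma$, so these failures add at most $\gamma$ to the expected average regret. The regret calculation in Theorem 1 used only that the levels lie in $\{0,\dots,k\}$ and are independent of $\sigma$. The total is therefore at most $k\alpha+3\gamma$. ∎

**Proof (of Theorem 3).** Put $r=3\epsilon$, $\kappa=2000r$, $M=\lfloor1/(36\kappa^2)\rfloor$ and $\beta=r/M$. For $C$ large enough, we have $d\ge2$, $2\le M\le2^d$ and $\beta\le72\kappa^2r\le\alpha$.

*Sites.* For $1\le j\le M$ let $R_j=\frac12-9\kappa^2(j-1)\in[\frac14,\frac12]$. Let $Z_j$ be a maximal $\kappa$-separated subset of the Euclidean sphere of radius $R_j$. For every layer $j$, every label in $\{1,\dots,2^d\}$ and every $z\in Z_j$, we choose one site in the disc
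$$\{z+y:\ y\perp z,\ \|y\|_2\le\kappa\}.$$

The sites can be chosen greedily so that all are more than $2r$ apart. Indeed, an earlier site within $2r$ of this disc belongs to a disc whose center is within $3\kappa$ of $z$. By a volume bound, there are at most $M2^d7^d\le28^d$ such sites. Each excludes at most a fraction $(2r/\kappa)^{d-1}=1000^{-(d-1)}$ of the disc, and $28^d<1000^{d-1}$. The balls of radius $r$ around the sites are disjoint and lie in $\mathcal W$.

Call the sites with a given layer and label a *class*. For a unit vector $e$, pick $z\in Z_j$ with $\|z-R_je\|_2\le\kappa$. Every point $z+y$ of its disc satisfies
$$e^\top(z+y)=R_j-\frac{\|z-R_je\|_2^2}{2R_j}+\Big(e-\frac z{R_j}\Big)^{\!\top}y\ \ge\ R_j-6\kappa^2.$$
Sites in layer $j+1$ have norm at most $R_{j+1}+2\kappa^2=R_j-7\kappa^2$. This gives the following property.

(∗) *For every $\sigma\in\mathbb R^d$ and every site $x$ in layer $j+1$, each class in layer $j$ contains a site $x'$ with $\sigma^\top x'\ge\sigma^\top x$.*

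*Losses.* Suppose that the horizon $T$ and the oracle complexity $Q$ satisfy $QT\le2^{d-5}$. Form $T$ disjoint pools of labels, each of size $\lfloor2^d/T\rfloor\ge2^{d-1}/T$. Independently for each $j<M$ and each $\tau\le T$, choose a uniform label from pool $\tau$. Give the corresponding class of layer $j$ the expiry time $\tau$. Give one uniformly chosen class of layer $M$ the expiry time $\infty$. All other sites have expiry time $0$.

Writing $J_x$ for the layer of $x$ and $\tau_x$ for its expiry time, define
$$\ell_t(w)=-\sum_{x:\ \tau_x>t}\big(J_x\beta-\|w-x\|_2\big)_+.$$
These losses are $1$-Lipschitz in $\ell_2$, hence in $\ell_1$, and take values in $[-r,0]$.

*Oracle.* In round $t$, call a site *live* if $\tau_x>t$. Given $f(w)=\sum_ic_i\ell_i(w)-\sigma^\top w$, obtain $\tilde f$ by deleting the terms of all live sites. The oracle returns a minimizer of $\tilde f$, chosen by a fixed rule. Let $\nu=\min\tilde f$ and $c=\sum_ic_i\le1$. Since $f\le\tilde f$, the oracle is $\beta$-accurate provided that $f\ge\nu-\beta$ everywhere.

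The two functions differ only in the balls of radius $J_x\beta$ around live sites $x$. In such a ball, $f$ is affine along each ray from $x$. Its minimum over the ball is therefore attained on the boundary, where $f=\tilde f$, or at $x$. If $J_x=1$, then $f(x)\ge\tilde f(x)-\beta\ge\nu-\beta$. If $J_x>1$, apply (∗) to the class of layer $J_x-1$ with expiry time $t$. This gives
$$f(x)=-cJ_x\beta-\sigma^\top x\ \ge\ -c(J_x-1)\beta-\sigma^\top x'-\beta\ =\ \tilde f(x')-\beta\ \ge\ \nu-\beta.$$

*Regret.* Consider a modified run in which value calls are also answered with the live terms deleted. The history up to any call or prediction in round $t$ then depends only on the learner's randomness and on the labels chosen for times $\tau\le t$. Given this history, the next prediction or value call is within $r$ of a live site with probability at most $2T/2^d$. The true run agrees with the modified run until such a point is chosen.

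By Markov's inequality, the true run has more than $4Q$ calls and predictions with probability at most $1/4$. So the probability that it ever chooses such a point is at most
$$\frac14+\frac{8QT}{2^d}\le\frac12.$$
When it does not, all its predictions have loss $0$. A site with expiry time $\infty$ has loss $-r$ in every round. The expected average regret is therefore at least $r/2>\epsilon$.

A learner with expected average regret at most $\epsilon$ must thus have $Q^2\ge QT>2^{d-5}$. ∎
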